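# One Step Is Enough: Meta-Weight-Net Learns the Bayes-Optimal Sample Weighting in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-Weight-Net (MW-Net) learns a map from training loss to sample weight by differentiating the loss of a small clean meta set through one training step. Its existing guarantees do not say which map it learns or how accurate the classifier is, and one unrolled step is known to give a biased meta-gradient. We answer both questions for linear classification with a Gaussian prior and whitened test inputs, when the number of training samples is proportional to the dimension. Knowing neither the bias nor the law of the training inputs, MW-Net comes within $\varepsilon$ of the smallest test error that any method could reach knowing both. The width of the weight net, the number of iterations and the size of the meta set are polynomial in $1/\varepsilon$ and independent of the dimension. The inputs need not be Gaussian or have independent coordinates. The result holds at every sample ratio for smooth log-concave biases, such as class imbalance and annotator noise. For other smooth monotone biases, such as random label flips, it holds at every sufficiently large constant ratio. For Gaussian training inputs, we also prove that the averaged weight net approaches an explicit function, which is the only optimal one.

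## 1 Introduction

A common remedy for biased training data is to weight each sample by a function of its loss. The usual prescriptions conflict: focal loss [2] favors large losses, and self-paced learning [3] favors small ones. Shu et al. [1] let the data decide. Their MW-Net represents the weighting function by a small network and tunes it on a few clean samples while the classifier trains. In their experiments the learned function rises under class imbalance, falls under label noise, and has a hump on real data.

The premise is that this procedure finds the *right* weighting for an unknown bias. There are three reasons to doubt it. The loss is only one number, so even the best function of it might lose to methods that inspect features or correct labels. The meta set is tiny and is reused at every iteration. Finally, the algorithm looks only one step ahead, which in general leaves a non-vanishing error [8–11].

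This paper proves that the premise is correct in a high-dimensional model. We take the number of training samples proportional to the dimension. The true classifier then cannot be recovered, and the benchmark is the exact Bayes error given the data.

Our contributions are as follows.

1) **The loss is enough.** The posterior mean is asymptotically a stationary point of the training loss weighted by an explicit function of loss and label (Proposition 1). The input law enters this function through one scalar.

2) **One step is enough.** With a meta set of dimension-free size, the MW-Net iteration converges geometrically to a small neighborhood of the Bayes classifier (Theorem 1). No other method, whatever its running time or knowledge of the bias, does appreciably better.

3) **The learned function can be identified.** For Gaussian training inputs the optimal weighting is unique, and MW-Net learns it (Theorem 2). Its behavior at small and large losses gives the three patterns observed in [1].

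Section 2 presents the model, the algorithm and the theorems. Section 3 reviews related work, and Section 4 treats specific biases. Section 5 states what remains open. Proofs are in the appendix.

## 2 Meta-Weight-Net in High Dimension

### 2.1 The Learning Problem

Fix $K\ge2$ and $\rho>0$, put $N=\lceil\rho d\rceil$, and let $d\to\infty$. "W.h.p." means with probability tending to one. We write $\sigma$ for the sigmoid and $\xi$ for a standard normal variable. Norms are Euclidean or operator norms. The unknown parameter is $w^*\sim\mathcal N(0,I_d/d)$.

**Inputs.** A sequence of laws on $\mathbb R^d$, with $\Sigma=\mathbb Exx^\top$, is *regular* if

$$\|x\cdot v\|_{\psi_2}\le K\|v\|\ \ \forall v,\qquad \Sigma\succeq I/K,\qquad \sup_{\|A\|\le1}\mathbb E\,|x^\top Ax-\operatorname{tr}\Sigma A|=o(d).\tag{1}$$

Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. For example, apply a frozen deep network with bounded Lipschitz constant to a Gaussian vector and center the output. If its covariance is bounded below, Gaussian concentration and the Poincaré inequality give (1).

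**Biased training data.** Given $w^*$, the $N$ samples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ are independent with law

$$\Lambda_y(y\,x\cdot w^*)\,P(dx).\tag{2}$$

The law $P$ is regular with second moment $\Sigma$, and (2) has total mass one for every $w^*$. The *bias* $\Lambda_y=e^{h_y}$ does not depend on $d$ and satisfies

$$\Lambda_y\le K,\qquad h_y\in C^3,\qquad h_y'>0,\qquad |h_y'|,|h_y''|,|h_y'''|\le K.\tag{3}$$

If $\Lambda_+(s)+\Lambda_-(-s)=1$, then $x\sim P$ and $\Lambda$ is the conditional probability of the label. The general form also allows class-dependent subsampling. Put $z_i=y_ix_i$, and let $Z$ have rows $z_i$. The training losses are $L_i(w)=\ell(z_i\cdot w)$, where $\ell(m)=\log(1+e^{-m})$.

**Clean data.** The $M$ meta samples and the test sample are drawn independently given $w^*$. Their inputs have a regular law $Q$ with $\mathbb E_Qxx^\top=I$. Their labels satisfy $\mathbb E[y\mid x,w^*]=f(x\cdot w^*)$, where $f$ is odd and nondecreasing and $b:=\mathbb E[\xi f(\xi)]\ge1/K$. The meta loss is

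$$\mathcal L^{meta}(w)=\frac1M\sum_{j=1}^M\Big[\Phi(x_j^{meta}\cdot w)-\tfrac12y_j^{meta}\,x_j^{meta}\cdot w\Big].$$

We allow the squared loss, $\Phi(u)=(1+u^2)/4$, with any such $Q$. We also allow cross-entropy, $\Phi(u)=\log(2\cosh(u/2))$, with $Q=\mathcal N(0,I)$.

The learner knows $K$, but none of $\Lambda$, $P$ and $f$.

**Conditions.** Let $\kappa=\max\{0,\sup h_+'',\sup h_-''\}$. We assume throughout that one of the following holds.

- **(I)** $\kappa\|Z\|^2/d\le1-1/K$ w.h.p. This holds for *every* $\rho$ if the bias is log-concave.
- **(II)** $\rho\ge\rho_0$, where the finite constant $\rho_0=\rho_0(K,\Lambda)$ is chosen in Lemma 2. This covers *every* bias satisfying (3).

### 2.2 The Learning Algorithm

**Weight net.** Fix a resolution $\delta\in(0,1)$. Let $\phi_k$ be the piecewise linear hat function that equals one at $\ell(k\delta)$ and vanishes at and beyond $\ell((k\pm1)\delta)$. Set

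$$\mathcal V_y(L;\Theta)=\sum_{|k|\le\lceil\delta^{-2}\rceil}\Theta_{y,k}\,(1+e^{k\delta})\,\phi_k(L).$$

This is a one-hidden-layer ReLU network with a fixed hidden layer. There is one output per label, in the spirit of [5]. When $\Lambda_+=\Lambda_-$, the proofs apply unchanged to a single label-blind output, as in [1].

The parameters lie in a set $\Omega$. This is either the box $\{0\le\Theta_{y,k}\le B\}$ or its subset $\Omega_0$ on which $|\Theta_{y,k+1}-\Theta_{y,k}|\le B\delta$.

**Updates.** The weighted training gradient, with weight decay, is

$$g_\Theta(w)=w+\frac1d\sum_{i=1}^N\mathcal V_{y_i}(L_i(w);\Theta)\,\nabla L_i(w).$$

Another weight decay coefficient, or normalization by $N$, only rescales the weights and step sizes. Starting from $w^{(0)}=0$ and any $\Theta^{(0)}\in\Omega$, we run the three steps of [1, Algorithm 1] with full batches:

$$\begin{aligned}\hat w^{(t)}(\Theta)&=w^{(t)}-\alpha\,g_\Theta(w^{(t)}),\\ \Theta^{(t+1)}&=\operatorname{Proj}_\Omega\Big[\Theta^{(t)}-\beta\,\nabla_\Theta\mathcal L^{meta}(\hat w^{(t)}(\Theta))\big|_{\Theta^{(t)}}\Big],\\ w^{(t+1)}&=\hat w^{(t)}(\Theta^{(t+1)}).\end{aligned}\tag{4}$$

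The projection replaces the output sigmoid of [1]. For the box it is plain clipping. Every step uses the same meta set.

### 2.3 Analysis of the Optimal Weighting Scheme

For a pair of functions $\psi=(\psi_+,\psi_-)$, define

$$G_\psi(w)=\frac1d\sum_{i=1}^N\psi_{y_i}(z_i\cdot w)\,z_i.$$

Then $g_\Theta(w)=w-G_{\psi_\Theta}(w)$, where $\psi_{\Theta,y}(m)=\mathcal V_y(\ell(m);\Theta)\,\sigma(-m)$.

Let $\mu$ be the posterior of $w^*$ given the training set. Let $\bar w$ be its mean and put $\tau=\operatorname{tr}(\Sigma\operatorname{Cov}\mu)$. Define $\psi^*$ by

$$\varphi_y(\omega)=\frac{\partial}{\partial\omega}\log\mathbb E_\xi\,\Lambda_y(\omega+\sqrt\tau\,\xi),\qquad \psi^*_y\big(\omega+\tau\varphi_y(\omega)\big)=\varphi_y(\omega).\tag{5}$$

**Proposition 1.** *$\|\bar w-G_{\psi^*}(\bar w)\|\to0$ in probability.*

For $c>0$ write $\psi^{[c]}(m)=c\,\psi(m/c)$, so that $G_{\psi^{[c]}}(cw)=c\,G_\psi(w)$. Hence $c\bar w$ is asymptotically stationary under the weighting function

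$$\mathcal V^*_y(L)=\frac{c\,\psi^*_y(m/c)}{1-e^{-L}},\qquad m=\ell^{-1}(L).\tag{6}$$

The short lookahead is harmless for the following reason. The meta-gradient compares the clean gradient only with vectors built from the training set. The residual $w^*-\bar w$ is nearly orthogonal to each such vector. So the meta set behaves as if the truth were $\bar w$, and by Proposition 1 this is a target that reweighting can reach. Until it is reached, some weighting makes progress in a single step.

### 2.4 Convergence to the Bayes Classifier

Let $\mathrm{Err}$ be the probability that $\operatorname{sign}(x\cdot w^{(T)})$ misclassifies the test sample. Let $\mathrm{Err}^*$ be the smallest such probability over all rules that see the training set, the meta set and the test input. These rules may be nonlinear, may take unlimited time, and may depend on $\Lambda,P,Q,f$.

**Theorem 1.** *There are positive constants $B,C,\delta_0$, depending only on $K$ and $\rho$, with the following property. Fix, independently of $d$,*

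$$\delta\le\delta_0,\qquad 0<\alpha\le\delta,\qquad \beta\ge\delta^{-4},\qquad T\ge\frac1{\alpha\delta},\qquad M\ge T^2\delta^{-6}.$$

*(a) There is $c\in[1/C,C]$, depending on the training set, such that with probability at least $1-C\delta-o(1)$,*

$$\|w^{(t)}-c\bar w\|^2\le C\big(e^{-\alpha t/C}+\delta\big)\qquad\text{for all }t\le T.$$

*(b) $\mathrm{Err}\le\mathrm{Err}^*+C\sqrt\delta+o(1)$.*

For example, $T=O(\delta^{-2})$ passes over the data and $M=O(\delta^{-10})$ clean samples suffice. We have not optimized the exponents.

**Theorem 2.** *In Theorem 1, take $\Omega=\Omega_0$ and put $\bar\Theta=\frac1T\sum_{t=1}^T\Theta^{(t)}$. With probability at least $1-C\delta-o(1)$:*

*(a) $\|g_{\bar\Theta}(w^{(T)})\|\le C\sqrt\delta$.*

*(b) If $P=\mathcal N(0,\Sigma)$, then with $L_i=L_i(w^{(T)})$ and a constant $C'=C'(K,\rho,\Lambda)$,*

$$\frac1N\sum_{i=1}^N(1-e^{-L_i})^2\big(\mathcal V_{y_i}(L_i;\bar\Theta)-\mathcal V^*_{y_i}(L_i)\big)^2\le C'\sqrt\delta.$$

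The factor $1-e^{-L_i}$ is the size of the loss derivative that the weight multiplies. Part (b) follows from a uniqueness statement (Lemma 7): two Lipschitz weightings that share a nonzero stationary point nearly agree on the training set.

## 3 Related Work

**Meta-Learned Sample Weights.** Ren et al. [4] introduced one-step meta-reweighting with a free weight for each sample. Shu et al. [1] introduced the weight net and bounded the norm of the lookahead gradient. That gradient carries a factor $\alpha$, which they take of order $1/T$, so its smallness does not constrain the weights. Zhang et al. [6] show that free weights filter noisy labels during one phase of training, for wide networks whose kernel separates the classes. Ivanova and Ablin [7] show that free weights can collapse onto a few samples. We know of no earlier Bayes-optimality theorem for a meta-reweighting algorithm.

**Truncated Meta-Gradients.** Short-horizon bias was studied in [8]. Non-vanishing errors of single-loop unrolling appear in [9, 10], and [11] gives a data-mixing example in which one step fails. Theorem 1 identifies a statistical setting where truncation costs nothing asymptotically.

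**Optimal Losses in High Dimension.** This is the closest earlier work. Kinouchi and Caticha [12], Advani and Ganguli [13] and Aubin et al. [14] designed losses that match Bayes performance, whose value was established in [15]. Formula (5) is the derivative of their optimal loss, and we do not claim it as new. These works assume a known label mechanism and inputs with independent coordinates. For Gaussian inputs, [16] estimates parametric mechanisms inside message passing, and [17] estimates the accuracy of convex estimators when the link is unknown. The recent paper [18] treats orthogonally invariant designs with a known link and lists optimal data-driven procedures as future work. Here the mechanism is unknown and nonparametric, and the input law is unknown and satisfies only (1).

**Proof Techniques.** Proposition 1 is a Thouless–Anderson–Palmer equation, of the kind derived heuristically for general inputs by Opper and Winther [19]. We prove it by the cavity method; see [20] for a recent rigorous use in generalized linear models. For non-Gaussian inputs we use a martingale embedding, an idea from [21], together with Caffarelli's theorem [22]. The view of hypergradient descent as online learning appears in [23]. Case (II) uses the GLM-tron direction [24] and landscape concentration as in [25]. Step 2 of Lemma 6 is an instance of the Hall–Li phenomenon [26].

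## 4 Consequences for Specific Biases

The examples below come from the family

$$\Lambda_y(m)=\pi_y\big[\eta_y+(1-\eta_+-\eta_-)\,\sigma(\gamma m-y\theta)\big],\qquad \gamma>0,\quad\eta_\pm\ge0,\quad\eta_++\eta_-<1.\tag{7}$$

With $\pi_\pm=1$, it describes logistic labels with threshold shift $\theta$ and flip rates $\eta_\pm$. If $P$ is symmetric and $\theta=0$, any normalized positive $\pi_\pm$ are allowed, which models subsampling of a class. All of these satisfy (3) for large enough $K$.

### 4.1 Class Imbalance

Take $\eta_\pm=0$. A large $\theta$ or a small $\pi_+$ makes the positive class rare in training, while the test classes stay balanced. The bias is log-concave, so Theorem 1 holds at every sample ratio. The same is true for an annotator who reports the sign of $x\cdot w^*$ plus noise with an unknown log-concave density, subject to (3).

### 4.2 Corrupted Labels

Flips destroy log-concavity, and the optimal weighted loss is nonconvex. Condition (II) covers any flip rates in (7), together with imbalance, once $\rho\ge\rho_0$.

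Condition (I) gives explicit further ranges. Take $P=\mathcal N(0,I)$, $\gamma=\pi_\pm=1$ and $\eta_\pm=\eta$. Then $\|Z\|^2/d\to(1+\sqrt\rho)^2$. Also $h_y''$ is a difference of two translates of $\sigma'$ at distance $\log\frac{1-\eta}\eta$, so $\kappa\le\frac1{6\sqrt3}\log\frac{1-\eta}\eta$. Thus (I) holds for $\rho\le3$ at 20% flips, and for $\rho\le16$ at 40% flips.

### 4.3 Shape of the Weighting Function

For (7), dominated convergence gives $\varphi_y(\omega)\asymp e^{-\gamma\omega}$ as $\omega\to\infty$. As $\omega\to-\infty$, $\varphi_y$ tends to $\gamma$ if $\eta_y=0$ and to $0$ otherwise. By (6),

$$\mathcal V^*_y(L)\asymp L^{\gamma/c-1}\quad(L\to0),\qquad \mathcal V^*_y(L)\to c\gamma\,\mathbf 1\{\eta_y=0\}\quad(L\to\infty).$$

If $\gamma>c$ and there are no flips, the weight starts as a power of the loss, like focal loss, and ends on a positive plateau. If $\gamma\le c$ and there are flips, it starts high and falls to zero, like self-paced learning. If $\gamma>c$ and there are flips, it vanishes at both ends and has a hump. These end behaviors match the three patterns in Figure 1(d)–(f) of [1].

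## 5 Conclusion

In this model, a function of loss and label, trained by one-step lookahead on a dimension-free number of clean samples, extracts asymptotically all the predictive information in a biased training set.

The theorems have limits. They concern a binary linear classifier, possibly on frozen deep features, with whitened test inputs. The algorithm uses full batches, a large meta step size and a fixed hidden layer. For biases that are not log-concave, we prove nothing in the bounded range of sample ratios where both (I) and (II) fail. Whether MW-Net is optimal there, even for uniform flips, remains open.

# Appendix

Unless stated otherwise, $C$ depends only on $K$ and $\rho$ and may change from line to line. $C_K$ depends only on $K$. Let $\Psi_B$ be the set of pairs of $B$-Lipschitz functions $\mathbb R\to[0,B]$.

We use Bernstein's inequality in the following form. An average of $n$ independent centered variables with sub-exponential norm at most $L$ exceeds $t$ in absolute value with probability at most $2\exp(-n\min\{t^2/L^2,t/L\}/C_0)$, where $C_0$ is absolute.

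Given $w^*$, each $x_i$ has density at most $2K$ with respect to $P$, so it is sub-Gaussian. Bernstein's inequality on a $\frac12$-net of the sphere gives, w.h.p.,

$$\|Z\|^2\le C_K(N+d).\tag{8}$$

Deterministic estimates below are made on this event. In particular, $\|Z^\top a\|/d\le C\|a\|/\sqrt N$ for all $a\in\mathbb R^N$. So for $\psi\in\Psi_B$, the map $G_\psi$ is bounded by $CB$ and is $CB$-Lipschitz.

## A Derivation of the Optimal Weighting Scheme

We call a density $e^{-U}$ *$\lambda$-strongly log-concave* if $U-\lambda\|\cdot\|^2/2$ is convex, possibly with value $+\infty$. By Caffarelli's theorem [22], such a law is the image of the standard Gaussian under a $\lambda^{-1/2}$-Lipschitz map. It therefore satisfies the Poincaré inequality $\operatorname{Var}\phi\le\lambda^{-1}\mathbb E\|\nabla\phi\|^2$.

Conversely, let $e^{-U}$ be a density on $\mathbb R^k$ with Gaussian tails and bounded $\nabla^2U$. Integration by parts gives $\mathbb E\langle w-\mathbb Ew,\nabla U\rangle=k$ and $\mathbb E\|\nabla U\|^2=\mathbb E\operatorname{tr}\nabla^2U$. Hence

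$$\operatorname{tr}\operatorname{Cov}\ \ge\ k^2/\,\mathbb E\operatorname{tr}\nabla^2U.\tag{9}$$

The posterior $\mu$ has $U(w)=\frac d2\|w\|^2-\sum_ih_{y_i}(z_i\cdot w)+\text{const}$.

**Lemma 1.** *Equation (5) defines $\psi^*_y$ on all of $\mathbb R$, with $0\le\psi^*_y\le K$ and $-K\le(\psi^*_y)'\le\kappa\le K$. If $\tau\le1/(2K)$, then $\|(\psi_y^*)'-h_y''\|_\infty\le C_K\sqrt\tau$.*

*Proof.* Drop $y$. Let $S$ have density proportional to $\Lambda(s)e^{-(s-\omega)^2/2\tau}$. Then

$$\varphi(\omega)=\mathbb Eh'(S)\in[0,K],\qquad u(\omega):=\omega+\tau\varphi(\omega)=\mathbb ES,\qquad u'=\operatorname{Var}(S)/\tau>0.\tag{10}$$

So $u$ is a bijection of $\mathbb R$, and

$$(\psi^*)'(u)=\varphi'/u'=1/\tau-1/\operatorname{Var}S.$$

By (9), $1/\operatorname{Var}S\le1/\tau+K$. Also $1/\operatorname{Var}S\ge1/\tau-\kappa$. This follows from the Poincaré inequality when the right side is positive, and is trivial otherwise.

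If $\tau\le1/(2K)$, these bounds give $\frac23\tau\le\operatorname{Var}S\le2\tau$. Hence $\varphi'=\mathbb Eh''(S)+\operatorname{Var}h'(S)=h''(u)+O(\sqrt\tau)$ and $1/u'=1+O(\tau)$. ∎

**Lemma 2.** *Assume (I), or (II) with $\rho_0$ large enough.*

*(a) There is a $(d/K)$-strongly log-concave law $\nu$, depending only on the training set, with $\mathbb EW_2^2(\mu,\nu)\to0$. The same holds with $N-1$ samples.*

*(b) Put $e=\|\bar w-G_{\psi^*}(\bar w)\|$. W.h.p., for every $w\in\mathbb R^d$ there is $\psi\in\Psi_K$ such that*

$$\langle w-G_\psi(w),\,w-\bar w\rangle\ge K^{-1}\|w-\bar w\|^2-e\,\|w-\bar w\|.$$

*Proof.* In (a), $\nu$ will be either the prior or $\mu$ conditioned on a set of mass at least $\frac12$. Since $\mathbb E\int\|w\|^4d\mu=\mathbb E\|w^*\|^4\le3$, both laws have bounded expected fourth moments. Moreover $W_2^2(\mu,\nu)\le2\int\|w\|^2\,d|\mu-\nu|$ by [27, Theorem 6.15]. By Cauchy–Schwarz, it suffices that the expected total variation distance tends to zero.

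**Case (I).** W.h.p., $\nabla^2U\succeq(d-\kappa\|Z\|^2)I\succeq(d/K)I$. Take $\nu=\mu$ on this event and the prior otherwise. On the same event, Lemma 1 shows that the Jacobian of $w-G_{\psi^*}(w)$ is at least $I/K$. So (b) holds with $\psi=\psi^*$.

**Case (II).** Here constants depend on $K$ and $\Lambda$, but not on $\rho\ge1$. In the first two steps we condition on $w^*$, and may assume $\|w^*\|\le2$.

*Step 1: population bounds.* Define

$$\psi^0_y(m)=\sigma\big(h_{-y}(-m)-h_y(m)\big),\qquad J(w)=-\frac1N\sum_i\psi^0_{y_i}(z_i\cdot w)z_i.$$

The functions $\psi^0_y$ are decreasing and $\psi^0\in\Psi_K$. Thus $J$ is the gradient of a convex function, and $\|J\|\le C$.

Let $p(s)=\sigma(h_+(s)-h_-(-s))$. This is the training probability of $y=1$ given $x\cdot w^*=s$, and $p'>0$. Since $y\,\psi_y^0(ys)=\mathbf 1\{y=1\}-p(s)$,

$$\mathbb E\langle J(w),w-w^*\rangle=\mathbb E\big[(p(x\cdot w)-p(x\cdot w^*))\;x\cdot(w-w^*)\big].$$

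Let $H(w)=-\mathbb E[h_y''(z\cdot w)zz^\top]$. Differentiating the normalization of (2) twice gives $H(w^*)=\mathbb E[h_y'(z\cdot w^*)^2zz^\top]$.

By (1) and Cauchy–Schwarz, there is a constant $R$ such that, for unit $v$ and $\|w\|\le3$,

$$\mathbb E_P\big[(x\cdot v)^2\,\mathbf 1\{|x\cdot w|,|x\cdot w^*|\le R\}\big]\ge1/(2K).$$

On $[-R,R]$, the functions $\Lambda_y$, $h_y'$ and $p'$ have positive lower bounds. So for some $c_1>0$ we have $H(w^*)\succeq3c_1I$, and $\mathbb E\langle J(w),w-w^*\rangle\ge c_1\|w-w^*\|^2$ when $\|w-w^*\|\le1$. The bound on $h'''$ makes $H$ Lipschitz. Hence $H(w)\succeq2c_1I$ when $\|w-w^*\|\le r_0$, for a constant $r_0\in(0,1]$.

*Step 2: uniform convergence.* Let $\chi_y:\mathbb R^2\to\mathbb R$ be fixed functions with $|\chi_y(s)-\chi_y(s')|\le C(1+\|s\|+\|s'\|)\|s-s'\|$, and fix $\varepsilon>0$. On $\|w\|,\|v\|\le3$, the average $\frac1N\sum_i\chi_{y_i}(z_i\cdot w,z_i\cdot v)$ and its mean are $C$-Lipschitz, by (8) and Cauchy–Schwarz. An $(\varepsilon/C)$-net has at most $(C/\varepsilon)^{2d}$ points. At each point, Bernstein's inequality bounds the deviation probability by $2e^{-N/C_\varepsilon}$. So for large $\rho$, the average is w.h.p. uniformly within $\varepsilon$ of its mean.

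Apply this to $\psi_y^0(s_1)s_2$, to $h_y''(s_1)\min\{s_2^2,R_1^2\}$ and to $(s_2^2-R_1^2)_+$. Take the constant $R_1$ so large that the last function has small mean. For any fixed $r_1\in(0,r_0/12]$ and all large enough $\rho$, we get w.h.p.

$$\langle J(w),w-w^*\rangle\ge c_1\|w-w^*\|^2-c_1r_1^2/2\qquad\text{for }\|w-w^*\|\le1,\tag{11}$$

$$-\frac1N\sum_ih''_{y_i}(z_i\cdot w)z_iz_i^\top\succeq c_1I\qquad\text{for }\|w-w^*\|\le r_0.\tag{12}$$

We choose $r_1$ small first, and then $\rho_0$ large.

*Step 3: proof of (a).* Let $\tilde w$ be the unique zero of $w+\frac NdJ(w)$, which is the gradient of a strongly convex function. By (11), for large $\rho$ this field points strictly outward on the sphere $\|w-w^*\|=r_1$. So $\|\tilde w-w^*\|\le r_1$ w.h.p.

Given the data, $w^*$ has law $\mu$. Hence the ball of radius $r_1$ around $\tilde w$ has $\mu$-mass tending to one in probability. By (12), the log-likelihood is w.h.p. concave on this ball. Let $\nu$ be $\mu$ conditioned on the ball when its mass is at least $\frac12$ and concavity holds, and the prior otherwise. This proves (a), and the same argument applies to $N-1$ samples.

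It also follows that w.h.p. $\int\|w-\tilde w\|^2d\mu\le4r_1^2$. Therefore $\|\bar w-w^*\|\le3r_1$ and $\tau\le Cr_1^2$.

*Step 4: proof of (b).* On the ball $\|w-\bar w\|\le r_0/2$, Lemma 1 and (12) show that the Jacobian of $-G_{\psi^*}$ is at least $\frac Nd(c_1-Cr_1)I\succeq0$. So $\psi=\psi^*$ works in this ball.

On its boundary, (11) gives

$$\langle J(w),w-\bar w\rangle\ge c_1r_0^2/16-Cr_1\ge c_1r_0^2/32.$$

By monotonicity of $J$ along rays from $\bar w$, outside the ball we have $\langle J(w),w-\bar w\rangle\ge\frac{c_1r_0}{16}\|w-\bar w\|$. There,

$$\langle w-G_{\psi^0}(w),w-\bar w\rangle\ge\|w-\bar w\|^2+\big(\rho c_1r_0/16-\|\bar w\|\big)\|w-\bar w\|.$$

Since $\|\bar w\|\le3$, the choice $\psi=\psi^0$ works for large $\rho$. ∎

**Lemma 3.** *The following hold for $\mu$, and also for the posterior from $N-1$ samples.*

*(a) There is $\Delta$, depending only on the training set, such that $\mathbb E\Delta^2\to0$ and $\operatorname{Var}_\mu\phi\le\Delta^2$ for every 1-Lipschitz $\phi$.*

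*(b) Let $x$ be independent of the training set, with a regular law and second moment $\Sigma'$. Let $\mu_x$ be the law of $x\cdot w$ for $w\sim\mu$. Then*

$$\mathbb E\,W_2^2\big(\mu_x,\ \mathcal N(x\cdot\bar w,\ \operatorname{tr}\Sigma'\operatorname{Cov}\mu)\big)\to0.$$

*Proof.* For (a), take $\Delta=\sqrt{K/d}+W_2(\mu,\nu)$ and use the Poincaré inequality for $\nu$.

For (b), couple $\mu$ and $\nu$ optimally. Replacing $\mu$ by $\nu$ changes $\mu_x$, the Gaussian's mean and its standard deviation by at most $CW_2(\mu,\nu)$, in root mean square over $x$. So it suffices to prove the claim uniformly over fixed $(d/K)$-strongly log-concave laws $\nu$.

Let $W_t$ be a standard Brownian motion in $\mathbb R^d$. Write $\nu$ as the law of $\mathcal T(W_1)$, where $\mathcal T$ is $\sqrt{K/d}$-Lipschitz. The Clark–Ocone formula gives

$$\mathcal T(W_1)-\mathbb E\mathcal T(W_1)=Y_1,\qquad Y_t=\int_0^t\Gamma_s\,dW_s,\qquad \Gamma_s=\mathbb E[D\mathcal T(W_1)\mid W_s].$$

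Put $A=\int_0^1\Gamma_s\Gamma_s^\top ds$. Then $\|A\|\le K/d$, $\mathbb EA=\operatorname{Cov}\nu$ and $\mathbb E\|Y_t\|^2\le K$. Let $v=\mathbb E\operatorname{tr}\Sigma'A$. By Itô's formula,

$$\operatorname{tr}\Sigma'A=Y_1^\top\Sigma'Y_1-2\int_0^1Y_s^\top\Sigma'\Gamma_s\,dW_s.$$

The first term has variance at most $C/d$ by the Poincaré inequality. So does the second, by the Itô isometry. Since $A$ is independent of $x$, condition (1) gives $\mathbb E|x^\top Ax-\operatorname{tr}\Sigma'A|=o(1)$. Thus $\mathbb E|x^\top Ax-v|=o(1)$, uniformly in $\nu$.

For fixed $x$, the continuous martingale $x\cdot Y_t$ has total quadratic variation $S=x^\top Ax$. By the Dambis–Dubins–Schwarz theorem, $x\cdot Y_1=\widetilde W_S$ for a scalar Brownian motion $\widetilde W$, in a filtration where $S$ is a bounded stopping time. Now $\widetilde W_v\sim\mathcal N(0,v)$ and $\mathbb E(\widetilde W_S-\widetilde W_v)^2=\mathbb E|S-v|$. Averaging over $x$ finishes the proof. ∎

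**Proof of Proposition 1.** Integration by parts gives $\int\nabla U\,d\mu=0$. Therefore

$$\bar w-G_{\psi^*}(\bar w)=\frac1d\sum_ie_iz_i,\qquad e_i=\int h'_{y_i}(z_i\cdot w)\,d\mu-\psi^*_{y_i}(z_i\cdot\bar w).$$

The $e_i$ are exchangeable and bounded by $K$. By (8), it suffices to show $e_N\to0$. All limits and bounds in this proof are in probability.

Let primes denote quantities for the posterior from the first $N-1$ samples. Write $z=z_N$, $\Lambda=\Lambda_{y_N}$ and $\omega=z\cdot\bar w'$. Given those samples, $x_N$ has density at most $2K$ with respect to $P$. So $\omega$ and $\tau'$ are bounded, and Lemma 3(b) gives

$$W_2\big(\mu'_z,\mathcal N(\omega,\tau')\big)\to0.\tag{13}$$

Since $\Lambda$ is increasing and Lipschitz, $\int\Lambda\,d\mu'_z\ge\Lambda(\omega)/2-o(1)$ is bounded away from zero. Hence the density $d\mu/d\mu'=\Lambda(z\cdot w)/\int\Lambda\,d\mu'_z$ has bounded supremum.

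By Lemma 3(a), every 1-Lipschitz function is then within $o(1)$ of its $\mu'$-mean, uniformly, in both $L^2(\mu')$ and $L^2(\mu)$. Linear functions give $\|\bar w-\bar w'\|\to0$. The function $\|\Sigma^{1/2}(w-\bar w')\|$ then gives $\sqrt\tau-\sqrt{\tau'}\to0$. So (13) also holds with $\tau$ in place of $\tau'$.

Finally, with $h=h_{y_N}$,

$$z\cdot\bar w=\frac{\int s\Lambda(s)\,\mu'_z(ds)}{\int\Lambda\,d\mu'_z},\qquad \int h'(z\cdot w)\,d\mu=\frac{\int h'\Lambda\,d\mu'_z}{\int\Lambda\,d\mu'_z}.$$

Each integrand $\chi$ satisfies $|\chi(s)-\chi(t)|\le C(1+|t|)|s-t|$. So we may replace $\mu'_z$ by $\mathcal N(\omega,\tau)$ at a cost of $o(1)$. By (10), the two ratios become $\omega+\tau\varphi(\omega)$ and $\varphi(\omega)$. Since $\psi^*$ is $K$-Lipschitz, (5) gives $e_N\to0$. ∎

## B Convergence Proof

For both choices of meta loss, the population meta loss is

$$F(w)=\mathbb E_\xi\Phi(\|w\|\xi)-\tfrac12\,\mathbb E[yx\mid w^*]\cdot w.$$

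Our potential function depends only on the training set:

$$\bar F(w)=\mathbb E_\xi\Phi(\|w\|\xi)-\tfrac b2\,\bar w\cdot w.$$

Its gradient is 1-Lipschitz. Put $\mathcal E=\bar F-\inf\bar F$ and $\mathcal D=\{w:\bar F(w)\le\bar F(0)+1\}$.

**Lemma 4.** *There is $B=B(K,\rho)$ such that the following hold w.h.p. We have $\operatorname{tr}\operatorname{Cov}\mu\ge1/C$, $\|\bar w\|\le1$ and $\mathcal E(0)\le C$. The minimizer of $\bar F$ is $c\bar w$ for some $c\in[1/C,C]$, and $(\psi^*)^{[c]}\in\Psi_B$. Every $w\in\mathcal D$ satisfies $\|w-c\bar w\|^2\le C\mathcal E(w)$, and admits $\psi\in\Psi_B$ with*

$$\langle\nabla\bar F(w),\,w-G_\psi(w)\rangle\ge\mathcal E(w)/C-\delta.\tag{14}$$

*Proof.* By (8), $\operatorname{tr}\nabla^2U\le Cd^2$. So (9) gives $\operatorname{tr}\operatorname{Cov}\mu\ge1/C$. Since $\int\|w\|^2d\mu\to1$ in probability, $\|\bar w\|\le1-1/C$ w.h.p.

For cross-entropy, $\Phi(u)\ge|u|/2$ and $b\le\mathbb E|\xi|$, so $\bar F(w)\ge\|w\|/C$. For the squared loss, $\bar F$ is an isotropic quadratic. In both cases $\mathcal D$ lies in a ball of radius $C$.

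The Hessian of $\bar F$ has eigenvalues $a(w):=\mathbb E\Phi''(\|w\|\xi)$ and $\mathbb E[\xi^2\Phi''(\|w\|\xi)]$. On that ball, both lie in $[1/C,1]$. Strong convexity gives, on $\mathcal D$,

$$\|w-\arg\min\bar F\|^2/C\le\mathcal E(w)\le C\|\nabla\bar F(w)\|^2.$$

In particular $\mathcal E(0)\le C$. Gaussian integration by parts gives

$$\nabla\bar F(w)=a(w)\,(w-c_w\bar w),\qquad c_w=\frac b{2a(w)}\in[1/C,C].$$

This identifies the minimizer. Choose $B$ so that $\psi^{[c_w]}\in\Psi_B$ for all $\psi\in\Psi_K$ and $w\in\mathcal D$.

Now apply Lemma 2(b) at $w/c_w$, and rescale the resulting function by $c_w$. The left side of (14) is then at least

$$\frac{a(w)}K\|w-c_w\bar w\|^2-Ce\ \ge\ \frac1K\|\nabla\bar F(w)\|^2-Ce.$$

By Proposition 1, $Ce\le\delta$ w.h.p. ∎

**Lemma 5.** *(a) For $\Theta,\Theta'\in\Omega$ and all $w,w'$, we have $\|G_{\psi_\Theta}(w)\|\le C$ and*

$$\|g_\Theta(w)-g_{\Theta'}(w')\|\le C\delta^{-1}\|w-w'\|+C\|\Theta-\Theta'\|_\infty.$$

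*(b) If $\psi\in\Psi_B$ and $\Theta_{y,k}=\psi_y(k\delta)$, then $\Theta\in\Omega_0$ and*

$$|\psi_{\Theta,y}(m)-\psi_y(m)|\le C\delta(1+|m|),\qquad \|G_{\psi_\Theta}(w)-G_\psi(w)\|\le C\delta(1+\|w\|).$$

*Every $\Theta\in\Omega_0$ arises in this way.*

*Proof.* We have

$$\psi_{\Theta,y}(m)=\sum_k\Theta_{y,k}\,\phi_k(\ell(m))\,\frac{\sigma(-m)}{\sigma(-k\delta)}.$$

The $k$-th term vanishes unless $|m-k\delta|<\delta$. Since $\log\sigma$ is 1-Lipschitz, the ratio then lies in $[e^{-\delta},e^\delta]$. For the same reason, $\phi_k\circ\ell$ is $(e^\delta/\delta)$-Lipschitz. The hats sum to at most one everywhere, and to exactly one for $|m|\le1/\delta$.

Thus $\psi_\Theta$ is bounded by $C$, is $(C/\delta)$-Lipschitz in $m$, and is $C$-Lipschitz in $\Theta$ for the sup norm. In (b), the error is at most $C\delta$ for $|m|\le1/\delta$, and at most $C\le C\delta|m|$ elsewhere. The vector bounds follow from (8). Linear interpolation gives the last claim. ∎

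By (a), and since $w^{(t+1)}$ is a convex combination of $w^{(t)}$ and a value of some $G_{\psi_\Theta}$, all iterates and lookahead points have norm at most $C$.

**Lemma 6.** *Put $u_t=\hat w^{(t)}(\Theta^{(t)})$. With probability at least $1-C\delta-o(1)$, for all $t<T$ and $\Theta\in\Omega$,*

$$\big|\langle\nabla\mathcal L^{meta}(u_t)-\nabla\bar F(u_t),\ g_\Theta(w^{(t)})\rangle\big|\le\delta.$$

*Proof.* Let $\mathcal R$ be the set of pairs $(u,v)=(w-\alpha g_{\Theta'}(w),\,g_\Theta(w))$ with $\Theta,\Theta'\in\Omega$, where $w$ is reachable from $0$ in fewer than $T$ classifier steps with arbitrary parameters in $\Omega$. This set contains the pairs in the statement and lies in a ball of radius $C$. It depends only on the training set.

Since $\alpha\le\delta$, each classifier step is $C$-Lipschitz by Lemma 5(a). So $\mathcal R$ is a union of $T$ sets, each a $(C^T/\delta)$-Lipschitz image of part of a cube of dimension at most $CT\delta^{-2}$. As $T\ge\delta^{-2}$, images of parameter grids give $2^{-j}$-nets $\mathcal R_j$ with

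$$\log|\mathcal R_j|\le C(1+j)D,\qquad D=T^2\delta^{-2}.\tag{15}$$

This bound does not involve $d$. We control three errors uniformly on $\mathcal R$.

*Step 1: sampling the meta set.* Condition on $w^*$ and the training set. The process $X(u,v)=\langle\nabla\mathcal L^{meta}(u)-\nabla F(u),v\rangle$ is an average of $M$ centered copies of $(\Phi'(x\cdot u)-y/2)(x\cdot v)$. These summands have sub-exponential norm at most $C$. Their increments have norm at most $C(\|u-u'\|+\|v-v'\|)$.

By Bernstein's inequality, the expected maximum absolute value of $n$ such averages, with summand norm at most $L$, is at most $CL(\sqrt{\log(2n)/M}+\log(2n)/M)$. Apply this to $\mathcal R_0$ and to the increments between successive nets, and sum over $j$. By (15),

$$\mathbb E\sup_{\mathcal R}|X|\le C\big(\sqrt{D/M}+D/M\big)\le C\delta^2.$$

So $\sup_{\mathcal R}|X|\le\delta/2$ with probability at least $1-C\delta$.

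*Step 2: $\|\mathbb E[yx\mid w^*]-bw^*\|\to0$ in probability.* This vector equals $\mathbb E_Q[r(x\cdot w^*)x]$, where $r(s)=f(s)-bs$. Put $t_x=\|x\|/\sqrt d$. By (1), $\mathbb E|t_x^2-1|\to0$.

Isotropy gives $\|\mathbb E_Q[\chi(x)x]\|^2\le\mathbb E_Q\chi^2$ for every $\chi$. So inputs with $t_x\notin[\frac12,2]$ contribute a vector whose expected squared norm is at most $C\,\mathbb E[(1+t_x^2)\mathbf 1\{t_x\notin[\frac12,2]\}]\to0$.

For the other inputs, let $r_k(t)$ be the orthonormal Hermite coefficients of $r(t\xi)$. Only odd $k$ occur, and $\sum_kr_k(t)^2\le C$. Also $r_1$ is continuous with $r_1(1)=0$. For independent $x,x'\sim Q$, Mehler's formula gives

$$\mathbb E_{w^*}[r(x\cdot w^*)r(x'\cdot w^*)]=\sum_kr_k(t_x)r_k(t_{x'})\Big(\frac{x\cdot x'}{d\,t_xt_{x'}}\Big)^k.$$

Multiply by $x\cdot x'$ and integrate over $t_x,t_{x'}\in[\frac12,2]$. On that region, the expected squared norm of the remaining vector is at most

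$$C\,\mathbb E\Big[|r_1(t_x)r_1(t_{x'})|\frac{(x\cdot x')^2}d+\frac{(x\cdot x')^4}{d^3}\Big].$$

This tends to zero by Cauchy–Schwarz, because $\mathbb E(x\cdot x')^4\le Cd^2$ there and $r_1(t_x)\to0$ boundedly in probability.

*Step 3: replacing $w^*$ by $\bar w$.* Given the training set, $w^*\sim\mu$. Lemma 3(a) therefore gives

$$\mathbb E\Big[\max_{(u,v)\in\mathcal R_j}|\langle w^*-\bar w,v\rangle|\ \Big|\ \text{training set}\Big]\le C|\mathcal R_j|\Delta.$$

For fixed $j$ this tends to zero in probability. Passing from $\mathcal R_j$ to $\mathcal R$ costs at most $2^{-j}\|w^*-\bar w\|$, and $\mathbb E\|w^*-\bar w\|^2\le1$. So the supremum over $\mathcal R$ tends to zero in probability.

Since $\nabla F-\nabla\bar F=-\frac12(\mathbb E[yx\mid w^*]-b\bar w)$, the three steps prove the lemma. ∎

**Proof of Theorem 1(a).** Work on the events of Lemmas 4 and 6. Define the affine function

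$$\lambda_t(\Theta)=-\langle\nabla\mathcal L^{meta}(u_t),\,g_\Theta(w^{(t)})\rangle.$$

The meta step in (4) is $\Theta^{(t+1)}=\operatorname{Proj}_\Omega[\Theta^{(t)}-\alpha\beta\nabla\lambda_t]$. The optimality condition for the projection gives, for all $\Theta\in\Omega$,

$$\alpha\lambda_t(\Theta^{(t+1)})\le\alpha\lambda_t(\Theta)+\frac{\|\Theta^{(t)}-\Theta\|^2-\|\Theta^{(t+1)}-\Theta\|^2}{2\beta}.\tag{16}$$

Since $\|u_t-w^{(t)}\|\le C\alpha\le C\delta$, Lemma 6 gives

$$\big|\lambda_t(\Theta)+\langle\nabla\bar F(w^{(t)}),g_\Theta(w^{(t)})\rangle\big|\le C\delta\qquad\text{for all }\Theta\in\Omega.\tag{17}$$

By (17) and smoothness of $\bar F$,

$$\mathcal E(w^{(t+1)})\le\mathcal E(w^{(t)})+\alpha\lambda_t(\Theta^{(t+1)})+C\alpha\delta.\tag{18}$$

Split time into blocks of $n=\lceil\delta/\alpha\rceil$ steps, so that $\delta\le\alpha n\le2\delta$. Within a block the classifier moves by at most $C\delta$.

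Suppose a complete block starts at time $s$, with $w^{(s)}\in\mathcal D$. Take $\psi$ from (14) at $w^{(s)}$, and let $\Theta$ be its parameter vector from Lemma 5(b). The maps $G_\psi$ and $\nabla\bar F$ are $C$-Lipschitz. So (14), Lemma 5(b) and (17) give, throughout the block,

$$\lambda_t(\Theta)\le-\mathcal E(w^{(s)})/C+C\delta.$$

Sum (16) and (18) over the block. The telescoping term is at most $\operatorname{diam}(\Omega)^2/(2\beta)\le C\delta^2$. Hence, for constants $C_1,C_2\ge1$,

$$\mathcal E(w^{(s+n)})\le(1-\delta/C_1)\,\mathcal E(w^{(s)})+C_2\delta^2.$$

By induction,

$$\mathcal E(w^{(kn)})\le(1-\delta/C_1)^k\,\mathcal E(0)+C_1C_2\delta.$$

This keeps the start of every block in $\mathcal D$ if $\delta_0\le1/(C_1C_2)$. For $t\le T$, take $k=\lfloor t/n\rfloor\ge\alpha t/(2\delta)-1$. The claim follows from $\|w^{(kn)}-c\bar w\|^2\le C\mathcal E(w^{(kn)})$ and $\|w^{(t)}-w^{(kn)}\|\le C\delta$. ∎

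**Proof of Theorem 1(b).** A rule $\hat y$ has error $\frac12-\frac12\mathbb E[f(x\cdot w^*)\hat y(x)]$. It suffices to consider deterministic rules.

Fix $r>0$, and let $f_r(s)$ be the average of $f$ over $[s-r,s+r]$. This function is odd, nondecreasing and $(1/r)$-Lipschitz, and $\int|f-f_r|\le2r$. Given $x$, the variable $x\cdot w^*$ is Gaussian, with variance tending to one in probability. So $\mathbb E|f-f_r|(x\cdot w^*)\le Cr+o(1)$.

The meta inputs are independent of $w^*$ and the training set. Condition on the training set and these inputs, so that $w^*\sim\mu$. There are $2^M$ possible vectors of meta labels. For each one, the function $w\mapsto\mathbb E_x[f_r(x\cdot w)\hat y(x)]$ is $(1/r)$-Lipschitz. By Lemma 3(a), replacing its value at $w^*$ by its $\mu$-mean costs at most $2^M\mathbb E\Delta/r=o(1)$ in total.

Lemma 3(b) now gives, uniformly over all rules,

$$\big|\mathbb E[f(x\cdot w^*)\hat y(x)]-\mathbb E[\tilde f(x\cdot\bar w)\hat y(x)]\big|\le Cr+o(1),$$

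where $\tilde f(u)=\mathbb E_\xi f_r\big(u+\xi\sqrt{\operatorname{tr}\operatorname{Cov}\mu}\big)$. Therefore

$$2(\mathrm{Err}-\mathrm{Err}^*)\le\mathbb E\big[|\tilde f(x\cdot\bar w)|-\tilde f(x\cdot\bar w)\operatorname{sign}(x\cdot w^{(T)})\big]+Cr+o(1).$$

The function $\tilde f$ is odd, nondecreasing and bounded by one. When $\operatorname{tr}\operatorname{Cov}\mu\ge1/C$, it is $C$-Lipschitz regardless of $r$. The integrand vanishes unless $(x\cdot\bar w)(x\cdot w^{(T)})\le0$, and in that case

$$|x\cdot\bar w|\le|x\cdot(\bar w-w^{(T)}/c)|.$$

By part (a) and Lemma 4, the expectation is at most $C\sqrt\delta+o(1)$. Take $r=\sqrt\delta$. ∎

## C Identification of the Learned Weighting Function

**Lemma 7.** *Let $P=\mathcal N(0,\Sigma)$ and fix $R\ge1$. There is $C=C(K,\rho,R)$ such that, for each fixed $\varepsilon\in(0,1)$, the following holds w.h.p. If $1/R\le\|w\|\le R$, and $\psi,\tilde\psi\in\Psi_B$ satisfy $\|w-G_\psi(w)\|\le\varepsilon$ and $\|w-G_{\tilde\psi}(w)\|\le\varepsilon$, then*

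$$\frac1N\sum_i(\psi_{y_i}-\tilde\psi_{y_i})^2(z_i\cdot w)\le C\varepsilon.$$

*Proof.* Let $A$ be the $N\times2$ matrix with columns $a=(\psi_{y_i}(z_i\cdot w))_i$ and $\tilde a=(\tilde\psi_{y_i}(z_i\cdot w))_i$. Let $s_{\min}$ be the smaller singular value of $A/\sqrt d$. We first show $s_{\min}\le C\sqrt\varepsilon$.

Take an $\varepsilon$-net for $w$, of size at most $(C/\varepsilon)^d$. Take also an $\varepsilon$-net of $\Psi_B$ in the norm $\sup_{y,m}|\psi_y(m)|/(1+|m|)$. By the Arzelà–Ascoli theorem, this net is finite and independent of $d$. By (8), rounding to the nets changes $s_{\min}$ and both residuals by at most $C\varepsilon$.

Fix elements of the nets. The law of the training set has density at most $(2K)^N$ with respect to the law under which $z_i\sim\mathcal N(0,\Sigma)$ and the labels are independent and uniform. Work under the latter law.

Let $\Pi$ project onto a $(d-2)$-dimensional subspace orthogonal to $w$ and $\Sigma w$. Then $\Pi Z^\top$ is independent of $Zw$ and the labels, hence of $A$. Given $A$, the matrix $\Pi Z^\top A/d$ is Gaussian in dimension $2d-4$, with covariance at least $s_{\min}^2/(Kd)$ times the identity.

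Residuals of size $C\varepsilon$ force this matrix to have Frobenius norm at most $C\varepsilon$. Bounding the Gaussian density by its maximum, that event has probability at most $(C\varepsilon/s_{\min})^{2d-4}$. So the probability, under the true law, that some net elements have such residuals and $s_{\min}\ge L\sqrt\varepsilon$ is at most

$$O_\varepsilon(1)\,(2K)^N(C/\varepsilon)^d\,(C\sqrt\varepsilon/L)^{2d-4}.$$

This tends to zero for a large constant $L$ independent of $\varepsilon$. Hence $s_{\min}\le C\sqrt\varepsilon$.

There is therefore a unit vector $(s,\tilde s)$ with $\|sa+\tilde s\tilde a\|\le C\sqrt{\varepsilon d}$. Applying $Z^\top/d$ gives $|s+\tilde s|\,\|w\|\le C\sqrt\varepsilon$. For small $\varepsilon$ this forces $|s|\ge\frac12$, and then

$$\tfrac12\|a-\tilde a\|\le\|sa+\tilde s\tilde a\|+|s+\tilde s|\,\|\tilde a\|\le C\sqrt{\varepsilon d}.$$

For $\varepsilon$ bounded below, the claim is trivial. ∎

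**Proof of Theorem 2.** (a) By Lemma 5(b), for $\Theta\in\Omega_0$ and bounded $w,w'$,

$$\|g_\Theta(w)-g_\Theta(w')\|\le C(\|w-w'\|+\delta).$$

The map $\Theta\mapsto g_\Theta$ is affine, and $\sum_{t<T}g_{\Theta^{(t+1)}}(w^{(t)})=-w^{(T)}/\alpha$. Using Theorem 1(a) and $\alpha T\ge1/\delta$,

$$\|g_{\bar\Theta}(w^{(T)})\|\le\frac{\|w^{(T)}\|}{\alpha T}+\frac CT\sum_{t<T}\big(\|w^{(t)}-w^{(T)}\|+\delta\big)\le C\sqrt\delta.$$

(b) Constants may now depend on $\Lambda$. We may assume that $\delta$ is small, since the claim is otherwise trivial.

We first bound $\|\bar w\|$ below. The vector $v=\frac1N\sum_iz_i$ has norm at most $C$, and $v\cdot(w^*-\bar w)\to0$ in probability by Lemma 3(a). By the law of large numbers given $w^*$,

$$v\cdot w^*=\sum_y\mathbb E[S\Lambda_y(S)]+o(1),\qquad S\sim\mathcal N(0,\,w^{*\top}\Sigma w^*).$$

The variance of $S$ lies in $[1/C,C]$ w.h.p., and $\Lambda_y$ is strictly increasing. So the sum is at least $1/C$. Thus $\|\bar w\|\ge1/C$, and Theorem 1(a) gives $1/C\le\|w^{(T)}\|\le C$.

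Let $\psi\in\Psi_B$ interpolate $\bar\Theta$ as in Lemma 5(b), and let $\tilde\psi=(\psi^*)^{[c]}$. At $w^{(T)}$, the residual of $\psi$ is at most $C\sqrt\delta$ by part (a). So is that of $\tilde\psi$, by Proposition 1 and Theorem 1(a).

Apply Lemma 7 with $\varepsilon=C\sqrt\delta$. Then replace $\psi$ by $\psi_{\bar\Theta}$, which by Lemma 5(b) changes the empirical root mean square by at most $C\delta$. Since $\sigma(-z_i\cdot w^{(T)})=1-e^{-L_i}$, this is the stated bound. ∎
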